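# Divide-and-conquer under channel uncertainty: The generalized degrees of freedom of the multi-pair bidirectional fast-fading relay network with restricted encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-pair bidirectional relay network, $M$ pairs of users exchange messages through one relay. Strategies that approach the cut-set bound stack lattice-aligned pairs on separate signal levels, which requires exact channel gains at the users. Here the single-antenna network is studied when the gains are unknown to the transmitters and fade independently from symbol to symbol, with any bounded density of finite variance. For restricted encoders, whose signals depend on their own messages only, the generalized degrees of freedom region is determined for every $M$ and all link strengths. It is optimal to leave at most one pair at a time undecoded at the relay, on the lowest signal levels. If only the relay knows the uplink gains, then every undecoded bit costs two bits in the downlink. The largest fraction of the cut-set region that is achievable for all link strengths is $\frac12+\frac1{2(2^M-1)}$ if all decoders know the uplink gains, and $\frac12+\frac1{2(2^M+1)}$ if only the relay does. For one pair the converse also covers adaptive encoders. In particular, the fast-fading two-way relay channel with equal link strengths, in which each node knows only its incoming gains, has $4/3$ degrees of freedom rather than $2$.

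## I. Introduction

Two-way communication, introduced by Shannon [1], gains a new feature when it passes through a relay. Each user knows its own message, so the relay only has to convey a combination of the two messages. Classical relaying strategies for this channel were compared in [2]. With lattice codes the relay decodes the combination directly [3], and the capacity region is achieved to within half a bit [4]. A constant gap is also obtained in [5], where the relay decodes part of the stronger signal and forwards the rest undecoded.

For several pairs, Sezgin, Avestimehr, Khajehnejad and Hassibi [6] proposed the divide-and-conquer strategy. Each pair gets its own signal levels, and the relay decodes and removes one lattice sum after another. This achieves the cut-set bound of the linear deterministic network for any number of pairs, and comes within a constant of it in the two-pair Gaussian network. The constant was reduced in [7]. Related work treats clusters of users [8], an intermittently available relay [9] and multiple antennas [10].

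### A. System under investigation

With one pair, lattice alignment is a convenience. With several pairs, it is what lets the relay remove a strong pair, without decoding its two messages, and reach a weak pair underneath. Alignment requires the users to know their gains with a precision that grows with the signal-to-noise ratio (SNR). We ask what can be achieved, by any code, when the precision is fixed.

The appropriate measure is the generalized degrees of freedom (GDoF) region, which retains the signal levels of the deterministic model. Davoodi and Jafar introduced the aligned image sets method for such questions [11], and listed two-way relay networks among those whose degrees of freedom under channel uncertainty were unknown. The method gives sum-set inequalities for prescribed partitions of the signal levels [12]. It has been used to show that some gains of structured codes in secure communication are fragile [13]. To our knowledge, the GDoF region of the multi-pair network under channel uncertainty has not been found before, even for two pairs.

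### B. Main contributions

We consider single-antenna nodes and fading that is independent over time, has a bounded density, and is unknown to the transmitters.

For restricted encoders we determine the GDoF region for any number of pairs and arbitrary, non-reciprocal link strengths (Theorem 1). We do so both when the users' decoders know the uplink gains and when only the relay knows them. In the optimal strategy, the relay decodes everything except the lowest levels of one pair, and the pairs take turns.

We then find the exact worst-case fraction of the cut-set region that remains (Theorem 2). It tends exponentially fast in $M$ to $1/2$, which decode-and-forward already guarantees. For one pair, we remove the restriction on the encoders (Theorem 3). An example shows that it cannot be removed in general for two pairs.

The converse rests on a formula for the relay's uncertainty about arbitrary codewords, in which the partition of the signal levels is chosen by the code. The collision estimate behind it is that of [11], and is related to dimension profiles in projection theory [14]. We also use a conditionally independent copy, as in [15], and an entropic analogue of the Dulmage–Mendelsohn decomposition [16].

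Section II gives the model and the results, and Section III the intuition. Sections IV and V prove achievability and the upper bound. Section VI concludes.

## II. Multi-pair bidirectional fading relay network

### A. System model

Let $\mathcal U=\{A_1,B_1,\dots,A_M,B_M\}$, and let $\bar u$ be the partner of user $u$. User $u$ has a message $W_u$ of rate $R_u$ for $\bar u$. The messages are independent and uniform. The relay is full-duplex, and there are no direct links. For $t=1,\dots,n$, the relay and user $v$ receive

$$Y(t)=\sum_{u}G_u(t)x_u(t)+Z(t),\qquad Y_v(t)=P^{\beta_v/2}F_v(t)x_R(t)+Z_v(t).$$

All transmitted sequences satisfy $\sum_t|x_u(t)|^2\le nP^{\alpha_u}$ and $\sum_t|x_R(t)|^2\le n$. The exponents $\alpha_u,\beta_v\ge0$ are the uplink and downlink strengths. The noises are i.i.d. $\mathcal{CN}(0,1)$.

The gains $G_u(t),F_v(t)$ are i.i.d. and independent of the messages and noises. Their law does not depend on $P$, has a finite second moment, and has a density on $\mathbb C$ bounded by $f_{\max}$. Rayleigh fading is one example. Another is $1$ plus a Gaussian error of arbitrarily small fixed variance, which describes channel inversion with finite precision.

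Omitting $t$ denotes the whole sequence, and $G=(G_u)_u$. The relay input $x_R(t)$ is a function of the past values of $(Y,G)$. User $v$ observes $D_v=(Y_v,F_v)$. We distinguish two cases.

- **Global receiver knowledge ($\kappa=0$):** user $v$ decodes $W_{\bar v}$ from $(W_v,D_v,G)$.
- **Local receiver knowledge ($\kappa=1$):** user $v$ decodes $W_{\bar v}$ from $(W_v,D_v)$.

An encoder is *restricted* if $x_u$ is a function of $W_u$, as in the strategies of [3]–[8]. It is *adaptive* if $x_u(t)$ may also depend on the past observations of $u$. Encoders are restricted unless stated otherwise.

Rates are achievable if the average error probability can be made to vanish as $n\to\infty$. Logarithms are binary, and $L=\log P$. The GDoF region $\mathcal D_\kappa$ is the closure of the set of limits $d=\lim_{P\to\infty}R(P)/L$ of achievable tuples.

Without loss of generality, we label the users so that

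$$a_k:=\alpha_{B_k}\le\alpha_{A_k},\qquad a_1\ge a_2\ge\dots\ge a_M,$$

and we put $a_0=0$. For $S\subseteq\mathcal U$ let $\alpha(S)=\max_{u\in S}\alpha_u$ and $\bar\beta(S)=\max_{u\in S}\beta_{\bar u}$. Empty maxima are zero. We call $S$ *one-sided* if it contains at most one user of each pair.

### B. Cut-set upper-bound and a motivating example

In GDoF form, the cut-set region is

$$\mathcal C=\Big\{d\ge0:\ \sum_{u\in S}d_u\le\min\big(\alpha(S),\bar\beta(S)\big)\text{ for all one-sided }S\Big\}.$$

For integer exponents this is the capacity region of the deterministic network in [6].

Take $M=2$ and $\kappa=0$. Let all exponents of pair 1 equal $2$, and all exponents of pair 2 equal $1$. The cut-set bound allows one degree of freedom per user. Divide-and-conquer reaches it, for known gains, by putting pair 1 on the upper level and pair 2 on the lower level. With unknown gains, the two signals of pair 1 do not align. Their sum has two levels of entropy and covers the lower level as well.

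Two other options remain. Pair 1 can use the channel alone and get $2$ per user. Alternatively, its users can take half of the upper level each, so that the relay decodes and removes them, while pair 2 gets $1$ per user. Using these options for fractions $1/5$ and $4/5$ of the time gives $4/5$ to every user. We will see that this is optimal.

### C. GDoF region

The strategy has $M+1$ modes. In mode $0$ the relay decodes everything. In mode $k\ge1$, pair $k$ fills the levels below $a_k$, and the relay forwards these levels undecoded. It decodes everything sent above $a_k$.

**Theorem 1.** For the network of Section II-A with restricted encoders and $\kappa\in\{0,1\}$, a tuple $d$ lies in $\mathcal D_\kappa$ if and only if there are $\tau_0,\dots,\tau_M\ge0$ with sum $1$ such that, with $q_{A_k}=q_{B_k}=\tau_ka_k$,

$$q_u\le d_u\qquad\text{for all }u,\tag{1}$$

$$\sum_{u\in S}(d_u-q_u)\le\sum_{k=0}^M\tau_k\big(\alpha(S)-a_k\big)^+\qquad\text{for all }S\subseteq\mathcal U,\tag{2}$$

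$$\sum_{u\in S}(d_u+\kappa q_u)\le\bar\beta(S)\qquad\text{for all one-sided }S.\tag{3}$$

Here $\tau_k$ is the time spent in mode $k$, and $q_u$ is the part of $d_u$ that the relay does not decode.

In the example, let all users have GDoF $d$. Condition (2), for $S=\mathcal U$ and for $S=\{A_2,B_2\}$, gives $4d\le2+2\tau_1+\tau_2$ and $2d\le1-\tau_1+\tau_2$. Hence $8d\le4+3\tau_2$. By (1), $\tau_2\le d$, so $d\le4/5$. For $\kappa=1$, (3) gives $\tau_2\le1-d$, so $d\le7/11$, which is attained by $(\tau_1,\tau_2)=(1/11,4/11)$.

The next theorem, proved in Appendix D, measures the loss over all networks with $M$ pairs.

**Theorem 2.** Under the assumptions of Theorem 1, the largest $\varphi$ such that $\varphi\,\mathcal C\subseteq\mathcal D_\kappa$ for all choices of the exponents is

$$\varphi=\frac12+\frac1{2(2^M-1+2\kappa)}.$$

For one pair and $\kappa=0$ the cut-set bound is therefore tight. For one pair and $\kappa=1$ there is a loss, and we prove in Appendix E that adaptation does not reduce it.

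**Theorem 3.** For the network of Section II-A with one pair $(A,B)$ and $\kappa=1$, restricted and adaptive encoders have the same GDoF region. It consists of all $d\ge0$ with

$$d_u\le\alpha_u,\qquad d_u+\big(d_A+d_B-\max(\alpha_A,\alpha_B)\big)^+\le\beta_{\bar u},\qquad u\in\{A,B\}.$$

If all exponents equal $1$, the largest sum $d_A+d_B$ is $4/3$.

## III. Transition from known gains to uncertain gains

This section gives intuition only. Think of each bit as a vector that is generic among the signal levels at or below the level on which it is sent. A family of such vectors has a simple structure. In each time slot there is a height such that the relay resolves all bits above it, while the levels below it are completely filled.

This suggests three facts.

1. A pair can save uplink levels only by filling levels all the way down to the noise floor.
2. A user cannot be decoded on levels that the other pairs have filled. If we add the pairs from strongest to weakest, each pair can save levels only in a band above those filled earlier. Giving all these bands to a single pair is at least as good.
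3. On a filled level the relay knows only a line on which the two symbols lie. If the users do not know the gains, the relay has to send the slope of the line as well as its intercept.

General codes have no vectors, and their heights can depend on the time and on the messages. We will define the heights through a second set of messages, drawn from the relay's posterior distribution. The height in a slot is the logarithm of the distance between the two sets of symbols.

## IV. Achievability

### A. Preliminaries

For complex $x$, $\lfloor x\rfloor$ rounds the real and imaginary parts down. Any complex random vector $X$ has differential entropy $h(X)\le H(\lfloor X\rfloor)$, and the same holds conditionally. Our assumptions imply $\mathbb E\big|\log|G_u(t)|\big|<\infty$.

**Lemma 1.** Let $N$ be a random vector of $n$ Gaussian integers, and let $\Lambda=\frac1n\sum_t\mathbb E\log(1+|N(t)|^2)$. Then $H(N)\le n\big(\Lambda+\log(2+\Lambda)+6\big)$.

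*Proof.* Put $J(t)=\lceil\log(1+|N(t)|^2)\rceil$. A nonnegative integer variable of mean $m$ has entropy at most $\log(e(1+m))$, so $H(J)\le n\log(e(2+\Lambda))$. Given $J(t)$, there are at most $9\cdot2^{J(t)}$ values of $N(t)$. ∎

We use the standard coding theorems for memoryless multiple-access channels, superposition coding and lossless compression [17].

### B. Encoding at the nodes

In mode $k$, every user $u$ sends an *upper* Gaussian codeword of variance $P^{\alpha_u}/4$. If $k\ge1$, users $A_k$ and $B_k$ each add a *lower* Gaussian codeword of variance $P^{a_k}/4$. Define

$$\mathcal P_k=\Big\{r\ge0:\ \sum_{u\in S}r_u\le(\alpha(S)-a_k)^+\text{ for all }S\subseteq\mathcal U\Big\}.$$

### C. Uplink: Decoding at the relay

**Lemma 2.** In mode $k$ the relay can decode the upper codewords at any GDoF tuple in $\mathcal P_k$. For $k\ge1$, it can also form a description of $(1+\kappa)a_kL+o(L)$ bits per symbol, from which $A_k$ and $B_k$ decode each other's lower codewords at GDoF $a_k$.

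*Proof.* Treat the lower codewords as noise. The multiple-access bound for a set $S$ is then at least $(\alpha(S)-a_k)^+L-O(1)$, which gives the first claim.

Write $A,B,a$ for $A_k,B_k,a_k$, and let $s_A,s_B$ be the lower symbols. After cancellation the relay has $\tilde Y=G_As_A+G_Bs_B+Z$. Put $V=\lfloor\tilde Y/G_B\rfloor$ and $\gamma=G_A/G_B$. Let $\hat\gamma$ be the center of the cell of the grid $P^{-a/2}\mathbb Z[i]$ that contains $\gamma$. Then $|\hat\gamma|\ge|\gamma|/2$.

By Lemma 1, each of $V$ and $\hat\gamma$ has entropy at most $aL+O(\log L)$. The relay describes $V$. If $\kappa=1$ it also describes $\hat\gamma$, which the users otherwise compute themselves. Now

$$V=\hat\gamma s_A+s_B+E,\qquad |E|\le\sqrt2+|Z/G_B|+P^{-a/2}|s_A|.$$

Both $\mathbb E\log(1+|E|^2)$ and $\mathbb E\log(1+|E/\hat\gamma|^2)$ are $O(1)$. Lemma 1 gives

$$h(s_B|V,\hat\gamma,s_A)\le H(\lfloor E\rfloor)=O(1),\qquad h(s_A|V,\hat\gamma,s_B)\le H(\lfloor E/\hat\gamma\rfloor)=O(1).$$

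Thus each user sees a memoryless channel from its partner with mutual information at least $aL-O(1)$. ∎

Let $d$ and $\tau$ satisfy (1)–(3), and use mode $k$ for a fraction $\tau_k$ of a block. Level $y\ge0$ is available to upper codewords for a fraction $\sum_k\tau_k\mathbf 1(y\ge a_k)$ of the time.

Assign consecutive intervals $I_u$ of levels, from the bottom up and in order of increasing $\alpha_u$, so that this fraction integrates to $d_u-q_u$ over $I_u$. By (2), this can be done with $I_u\subseteq[0,\alpha_u]$. The lengths $|I_u\cap[a_k,\infty)|$ form a tuple in $\mathcal P_k$. Hence the relay decodes a total of $d_u-q_u$ from user $u$.

### D. Encoding at the relay

User $\bar u$ needs the decoded bits of $u$ and the description for its pair. These have total GDoF $\ell_u=d_u+\kappa q_u$.

The relay adds the shorter decoded string of each pair, modulo two, to an equally long part of the other. This sum and the description form a common stream of GDoF $\min(\ell_{A_k},\ell_{B_k})$. The remaining bits form a private stream of GDoF $|\ell_{A_k}-\ell_{B_k}|$. The streams are sent in the next block.

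### E. Downlink: Decoding at the nodes

Give each stream the smallest exponent $\beta_v$ among its receivers. Fix $s$. If pair $k$ has a user $u$ with $\beta_{\bar u}\le s$, then its streams of exponent at most $s$ add up to $\ell_u$ for one such user. Otherwise it has no such streams. By (3), all streams of exponent at most $s$ together have GDoF at most $s$.

Sort the streams by increasing exponent, and assign them consecutive intervals starting at zero, of lengths equal to their GDoF. Send the stream with interval $[s_0,s_1]$ with power $P^{-s_0}/(4M)$. Each of its receivers has $\beta_v\ge s_1$. It therefore decodes the earlier streams and then this one, at rate $(s_1-s_0)L-O(1)$.

The $o(L)$ excess in the streams is absorbed by leaving the uplink idle for a fraction of time that vanishes with $P$. This proves achievability in Theorem 1.

### F. Remark

The restriction on the encoders matters for two pairs. Let $\kappa=0$, let all exponents of pair 1 equal $4$, and let those of pair 2 equal $1$. If both users of pair 2 have GDoF $1$, then (2) forces $\tau_2=1$ and $d_{A_1}+d_{B_1}\le3$.

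Suppose instead that $A_1$ may use its past observations, including $G$. Pair 2 sends at power $P$ with GDoF $1$ per user. Pair 1 sends at power $P^3$ with GDoF $2$ per user. User $A_1$ adds a layer at power $P^4$ with GDoF $1$, which the relay decodes and removes.

The relay sends the rounded remainder, of GDoF $3$, to pair 1, which decodes by treating pair 2 as noise. Now $A_1$ knows both codewords of its pair. It subtracts their rounded contribution and obtains the faded sum of pair 2, up to noise of bounded variance. It sends this in its next top layer, and the relay passes it to pair 2. Thus adaptation achieves $d_{A_1}+d_{B_1}=4$ while pair 2 keeps GDoF $1$ per user.

## V. Upper bound

Consider restricted codes whose error probability vanishes as $n\to\infty$. We write $X\lesssim X'$ if

$$X\le X'+n\,O(\log L)+o(n),$$

and $X\approx X'$ if this holds in both directions. The $O$-constant is independent of $P$, $n$ and the code. The $o(n)$ term is taken at fixed $P$.

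### A. Profiles

A *profile* is a random vector $p$ of $n$ nonnegative integers whose volume $\|p\|=2\sum_t\mathbb E\,p(t)$ is $O(nL)$. It may depend on all other variables in any way. As in Lemma 1,

$$H(p)\lesssim0.\tag{4}$$

Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. Define

$$[x_u]_p=\big(\lfloor2^{-p(t)}x_u(t)\rfloor\big)_{t\le n},\qquad e_u(p)=H\big(W_u\,\big|\,p,[x_u]_p\big).$$

Thus $e_u(p)$ is the information that user $u$ sends below $p$. The next two lemmas are proved in Appendix A.

**Lemma 3.** For profiles $p,p'$:

(a) If $p\le p'$, then $e_u(p)\lesssim e_u(p')$.

(b) $e_u(p)+e_u(p')\lesssim e_u(p\vee p')+e_u(p\wedge p')$.

(c) If $p\le p'$, and $p(t)\ge\alpha_uL/2$ whenever $p(t)<p'(t)$, then $e_u(p)\approx e_u(p')$.

(d) If $p(t)\ge\alpha_uL/2$ for all $t$, then $e_u(p)\approx nR_u$.

For $T\subseteq\mathcal U$ put

$$Y^T=\sum_{u\in T}G_ux_u+Z,\qquad \nu(T)=H(W_T|Y^T,G),\qquad \Phi_T(p)=\sum_{u\in T}e_u(p)-\|p\|.$$

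**Lemma 4.** (a) Every profile satisfies $\Phi_T(p)\lesssim\nu(T)$.

(b) Draw $W'_T$ from the posterior law of $W_T$ given $(Y^T,G)$, conditionally independently of everything else. There is a profile $p$ such that

$$\Phi_T(p)\approx\nu(T),\qquad H(W'_T|W_T)\approx\sum_{u\in T}e_u(p),\qquad H(W'_u|W_u)\lesssim e_u(p)\quad(u\in T).$$

Let $W'$ and $p^*$ be the sample and profile for $T=\mathcal U$. Put $U_u=e_u(p^*)$. This is the part of $W_u$ that we count as undecoded at the relay.

### B. Uplink

**Lemma 5.** Fix weights $\mu_u\ge\lambda_u\ge0$. Put $m(y)=\max\{\mu_u:\alpha_u>y\}$, $\omega_k=\lambda_{A_k}+\lambda_{B_k}$, $\omega_0=0$, and

$$\Psi_k=\omega_ka_k+\int_{a_k}^\infty m(y)\,dy.$$

Then

$$\sum_u\big[\lambda_uU_u+\mu_u(nR_u-U_u)\big]\lesssim nL\max_{0\le k\le M}\Psi_k.$$

The proof is in Appendix B. The lemma says that no code beats the best single mode, for any weights that value undecoded bits at most as highly as decoded ones.

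### C. Downlink

**Lemma 6.** Every one-sided $S$ satisfies $\sum_{u\in S}(nR_u+\kappa U_u)\lesssim nL\,\bar\beta(S)$.

The proof is in Appendix C.

### D. Completing the proof of Theorem 1

Let $d$ be a limit of normalized achievable rates. Pass to subsequences, first in $n$ and then in $P$, so that $U_u/(nL)\to z_u\in[0,d_u]$. The $U_u$ do not depend on the weights. Hence, for all $\mu\ge\lambda\ge0$ and all one-sided $S$,

$$\lambda\cdot z+\mu\cdot(d-z)\le\max_k\Psi_k,\qquad \sum_{u\in S}(d_u+\kappa z_u)\le\bar\beta(S).\tag{5}$$

Let $q^{(k)}$ equal $a_k$ on pair $k$ and zero elsewhere, with $q^{(0)}=0$. Consider the polyhedron

$$\mathcal K=\operatorname{conv}\big\{(r+q^{(k)},q^{(k)}):0\le k\le M,\ r\in\mathcal P_k\big\}+\{(x,x'):x\le0,\ x'\ge0\}.$$

We claim that $(d,z)\in\mathcal K$. Otherwise some functional $(\mu,-\eta)$ with $\mu,\eta\ge0$ separates it from $\mathcal K$. Giving each level $y>a_k$ to a user of largest weight among those with $\alpha_u>y$ produces an $r\in\mathcal P_k$ with $\mu\cdot r=\int_{a_k}^\infty m$. Therefore

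$$\mu\cdot d-\eta\cdot z>\max_k\Big[(\mu-\eta)\cdot q^{(k)}+\int_{a_k}^\infty m\Big].\tag{6}$$

Take $\lambda=(\mu-\eta)^+$. By (5), the left side of (6) is at most $\max_k\Psi_k$. The term for $k=0$ on the right is $\Psi_0$. If $\mu-\eta$ is nonnegative on pair $k$, the $k$th term is $\Psi_k$. If not, then $\omega_k\le\max(\mu_{A_k},\mu_{B_k})\le m(y)$ for $y<a_k$, so $\Psi_k\le\Psi_0$. The right side is thus at least $\max_k\Psi_k$, a contradiction.

So there are $\tau$ and $r^{(k)}\in\mathcal P_k$ such that $q=\sum_k\tau_kq^{(k)}$ satisfies $q\le z\le d$ and $d-q\le\sum_k\tau_kr^{(k)}$. This gives (1) and (2). The second part of (5) gives (3). ∎

## VI. Conclusion

We found the GDoF region of the multi-pair bidirectional relay network with restricted encoders and fast fading unknown to the transmitters. Random Gaussian codes are optimal, and at most one pair at a time needs to remain undecoded at the relay. The simultaneous gain of all pairs under divide-and-conquer therefore depends on precise channel knowledge.

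Three cases remain open: adaptive encoders with several pairs, channel estimates whose error decays with the SNR, and gains that stay constant over several symbols. The last is known to change the degrees of freedom of some interference networks [18].

## Appendix A: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* By (4), conditioning every term on $(p,p')$ changes it by an amount $\approx0$. We do so, and use that the quantizers are nested.

(a) The vector $[x_u]_p$ determines $[x_u]_{p'}$.

(b) The vectors $[x_u]_p$ and $[x_u]_{p'}$ together determine $[x_u]_{p\wedge p'}$, and each determines $[x_u]_{p\vee p'}$. So the entropies of the first two add up to at least those of the last two. All four are functions of $W_u$. Subtracting each entropy from $H(W_u|p,p')$ gives the claim.

(c) To recover $[x_u]_p$ from $[x_u]_{p'}$, it suffices to know

$$N(t)=\mathbf 1(p(t)<p'(t))\,\lfloor2^{-p(t)}x_u(t)\rfloor.$$

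Since $|N(t)|\le\sqrt2+P^{-\alpha_u/2}|x_u(t)|$, Lemma 1 and the power constraint give $H(N)=O(n)$.

(d) The same estimate gives $H([x_u]_p)=O(n)$. ∎

*Proof of Lemma 4(a).* Put $\hat x_u(t)=2^{p(t)}\lfloor2^{-p(t)}x_u(t)\rfloor$ and $N=\lfloor Y^T\rfloor-\lfloor\sum_{u\in T}G_u\hat x_u\rfloor$. Then

$$|N(t)|\le2^{p(t)}\Big(\sqrt2+\sqrt2\sum_u|G_u(t)|+|Z(t)|\Big),$$

so $H(N)\lesssim\|p\|$ by Lemma 1. Consequently

$$I(W_T;Y^T|G)\le H(\lfloor Y^T\rfloor\,|\,G)\le H(p)+\sum_{u\in T}H([x_u]_p|p)+H(N)\lesssim\sum_{u\in T}\big(nR_u-e_u(p)\big)+\|p\|.$$

Subtracting from $H(W_T)$ proves the claim. ∎

For part (b) we need a collision estimate.

**Lemma 7.** Fix $t$, and let $\Delta=(\Delta_u)_u$ be a bounded random vector with $\mathbb E|\sum_uG_u(t)\Delta_u|^2\le4$. Let $j$ be the least nonnegative integer with $\max_u|\Delta_u|\le2^j$. Then $I(\Delta;G(t))\ge2\,\mathbb Ej-O(1)$, with a constant depending only on $f_{\max}$.

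*Proof.* Let $\psi(\delta,g)=\exp(-|\sum_ug_u\delta_u|^2)$ and $\bar\psi(\delta)=\mathbb E\,\psi(\delta,G(t))$. Nonnegativity of relative entropy, in the Donsker–Varadhan form, gives

$$I(\Delta;G(t))\ge\mathbb E\log\psi(\Delta,G(t))-\mathbb E\log\bar\psi(\Delta).$$

The first term is at least $-4\log e$. Integrating first over the gain that multiplies the largest entry of $\delta$ gives

$$\bar\psi(\delta)\le\min\Big(1,\frac{\pi f_{\max}}{\max_u|\delta_u|^2}\Big).$$

Hence $\bar\psi(\Delta)\le\max(1,4\pi f_{\max})\,4^{-j}$. ∎

*Proof of Lemma 4(b).* Let $x'_u$ be the codeword of $W'_u$, and put $\Delta_u=x_u-x'_u$. The triples $(W'_T,Y^T,G)$ and $(W_T,Y^T,G)$ have the same law. So $Z'=Y^T-\sum_{u\in T}G_ux'_u$ has the law of $Z$, and

$$\mathbb E\Big|\sum_{u\in T}G_u(t)\Delta_u(t)\Big|^2=\mathbb E|Z'(t)-Z(t)|^2\le4.$$

Let $p(t)$ be the least nonnegative integer with $\max_{u\in T}|\Delta_u(t)|\le2^{p(t)}$. By the power constraints and Jensen's inequality, $p$ is a profile.

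The gains are independent over time and independent of $W_T$. Lemma 7 therefore gives

$$I(W'_T;G|W_T)=I(W_T,W'_T;G)\ge\sum_tI(\Delta(t);G(t))\gtrsim\|p\|.$$

Also $H(W'_T|W_T,G)\ge H(W'_T|W_T,Y^T,G)=\nu(T)$.

Given $W_u$ and $p$, the vector $[x'_u]_p$ takes at most $9^n$ values. Exchanging $W_T$ and $W'_T$ preserves their joint law and leaves $p$ unchanged, so $H(W'_u|p,[x'_u]_p)=e_u(p)$. Thus $H(W'_u|W_u)\lesssim e_u(p)$. With part (a),

$$\nu(T)+\|p\|\lesssim H(W'_T|W_T)\le\sum_{u\in T}H(W'_u|W_u)\lesssim\sum_{u\in T}e_u(p)\lesssim\nu(T)+\|p\|.$$

All these quantities are therefore approximately equal. ∎

## Appendix B: Proof of Lemma 5

*Step 1: Decodability.* Suppose $u,\bar u\notin T$. The observation $D_{\bar u}$ is generated from $(Y,G)$ and independent randomness, so Fano's inequality gives $H(W_u|Y,G,W_{\bar u})\lesssim0$. Conditioning on all messages outside $T\cup\{u\}$ and subtracting their signals gives $H(W_u|Y^{T\cup\{u\}},G)\lesssim0$. By the chain rule,

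$$\nu(T\cup\{u\})\lesssim\nu(T).\tag{7}$$

*Step 2: Nested profiles.* Let $T_k$ consist of the first $k$ pairs, and write $\Phi_k=\Phi_{T_k}$. Let $g^k$ be the profile of Lemma 4(b) for $T_k$. Define

$$p^M=p^*,\qquad p^k=g^k\wedge p^{k+1}\quad(1\le k<M),\qquad p^0=0.$$

We claim that

$$\Phi_k(p^k)\approx\nu(T_k),\qquad0\le k\le M.\tag{8}$$

This holds for $k=0$ and $k=M$. Suppose it holds for $k+1$, where $1\le k<M$. Apply Lemma 3(b) to the users in $T_k$ and Lemma 3(a) to pair $k+1$. Since $\|g\wedge p\|+\|g\vee p\|=\|g\|+\|p\|$, we get

$$\Phi_k(p^k)+\Phi_{k+1}(g^k\vee p^{k+1})\gtrsim\Phi_k(g^k)+\Phi_{k+1}(p^{k+1})\approx\nu(T_k)+\nu(T_{k+1}).$$

Lemma 4(a), applied to both terms on the left, proves (8) for $k$.

Finally put $p^{M+1}=p^M\vee\lceil\alpha(\mathcal U)L/2\rceil$. Then $e_u(p^{M+1})\approx nR_u$ by Lemma 3(d).

*Step 3: The capacity of a band.* Let $b_{u,k}=e_u(p^k)-e_u(p^{k-1})$ for $1\le k\le M+1$. If $u$ belongs to pair $k$, then Lemma 4(a), (7) and (8) give, for every profile $p$,

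$$e_u(p)+\Phi_{k-1}(p)\lesssim\Phi_{k-1}(p^{k-1}).\tag{9}$$

Taking $p=p^{k-1}$ shows that $e_u(p^{k-1})\approx0$. The sum in Lemma 5 is therefore approximately

$$\sum_{k=1}^M\sum_{u\in T_k}\lambda_ub_{u,k}+\sum_u\mu_ub_{u,M+1}.\tag{10}$$

Call $S$ *allowed in band* $k\le M$ if $S\subseteq T_k$ and $S$ does not contain both $A_k$ and $B_k$. Every set is allowed in band $M+1$. For an allowed $S$, take

$$p=\big(\lceil\alpha(S)L/2\rceil\vee p^{k-1}\big)\wedge p^k.$$

By Lemma 3, $e_v(p)\approx e_v(p^k)$ for $v\in S$, and $e_v(p)\gtrsim e_v(p^{k-1})$ for all $v$. If $k\le M$, insert this $p$ in (9), choosing $u$ so that $S\subseteq T_{k-1}\cup\{u\}$. If $k=M+1$, insert it in $\Phi_M(p)\lesssim\Phi_M(p^M)$. In both cases,

$$\sum_{v\in S}b_{v,k}\lesssim\|p\|-\|p^{k-1}\|.$$

Let $t$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $y_k=2p^k(t)/L$ and $\rho_k(y)=\Pr(y_{k-1}\le y<y_k)$. The last bound becomes

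$$\sum_{v\in S}b_{v,k}\lesssim nL\int_0^{\alpha(S)}\rho_k(y)\,dy.\tag{11}$$

*Step 4: Weights.* For $k\le M$ and $\theta\ge0$, let $S_\theta$ contain the users $u\in T_{k-1}\cup\{A_k\}$ with $\lambda_u>\theta$. Let it also contain $B_k$ when $\lambda_{A_k}\le\theta<\omega_k$. Each $S_\theta$ is allowed in band $k$, and each $u\in T_k$ belongs to it for a set of $\theta$ of length $\lambda_u$.

Put $\Omega_k=\max_{j\le k}\omega_j$. The set $S_\theta$ is empty for $\theta\ge\Omega_k$. If $y\ge a_k=\alpha_{B_k}$, then $\alpha(S_\theta)>y$ implies $\theta<m(y)$. Integrating (11) over $\theta$ gives

$$\sum_{u\in T_k}\lambda_ub_{u,k}\lesssim nL\int_0^\infty\rho_k(y)w_k(y)\,dy,\qquad w_k(y)=\begin{cases}\Omega_k,&y<a_k,\\ m(y),&y\ge a_k.\end{cases}$$

In band $M+1$, the sets $\{u:\mu_u>\theta\}$ give the same bound for $\sum_u\mu_ub_{u,M+1}$, with $w_{M+1}=m$. Thus (10) is $\lesssim nL\,\mathbb E\,\Gamma$, where

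$$\Gamma=\sum_{k=1}^{M+1}\int_{y_{k-1}}^{y_k}w_k(y)\,dy.$$

*Step 5: One pair suffices.* Fix a realization $0=y_0\le\dots\le y_{M+1}$. If $y_{k-1}\ge a_k$ for all $1\le k\le M$, then $\Gamma\le\Psi_0$.

Otherwise let $k$ be the largest such index with $y_{k-1}<a_k$, and put $s=\min(y_k,a_k)$. A level $y<s$ lies in a band $j\le k$ and satisfies $y<a_k\le a_j$, so its weight is at most $\Omega_k$. Every level above $s$ that lies in a band has weight $m(y)$. Choose $1\le j\le k$ with $\omega_j=\Omega_k$. Then

$$\Gamma\le\omega_js+\int_s^\infty m(y)\,dy,\qquad0\le s\le a_j.$$

The right side is convex in $s$, because $m$ is nonincreasing. It is therefore at most $\max(\Psi_0,\Psi_j)$. ∎

## Appendix C: Proof of Lemma 6

Let $D$ be the observation of a destination of $S$ with exponent $\bar\beta(S)$. The power constraint gives $I(x_R;D)\lesssim nL\bar\beta(S)$.

The channel to every other destination of $S$ can be simulated from $D$ by scaling and adding noise. With restricted encoders, each error probability depends on the downlink only through the marginal channel to that destination. Since $S$ is one-sided, the messages of all these destinations are part of $W_{S^c}$.

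For $\kappa=0$, Fano's inequality gives

$$n\sum_{u\in S}R_u\lesssim I(W_S;D|W_{S^c},G)\le I(x_R;D).$$

For $\kappa=1$, it gives $H(W_S|D,W_{S^c})\lesssim0$. The variables $W$, $W'$ and $D$ are conditionally independent given $(Y,G)$, so $(W',D)$ has the same law as $(W,D)$. Hence also $H(W'_S|D,W'_{S^c})\lesssim0$. Since $(W,W')\to x_R\to D$ is a Markov chain,

$$I(x_R;D)\ge I(W_S,W'_S;D\,|\,W_{S^c},W'_{S^c})\gtrsim H(W,W')-H(W_{S^c},W'_{S^c}).$$

By Lemma 4(b), the first entropy is approximately $\sum_u(nR_u+U_u)$, and the second is $\lesssim\sum_{u\notin S}(nR_u+U_u)$. ∎

## Appendix D: Proof of Theorem 2

Put $\epsilon=1/(2^M-1+2\kappa)$, $\varphi=(1+\epsilon)/2$ and $\theta_k=2^{k-1}\epsilon$. Then

$$\sum_{k=1}^M\theta_k\le1,\qquad\theta_k\le\varphi,\qquad\varphi+\kappa\theta_k\le1.$$

*Inclusion.* Let $d\in\mathcal C$ and $\delta_k=\min(d_{A_k},d_{B_k})\le a_k$. Choose $\tau_k=\theta_k\delta_k/a_k$, or $\tau_k=0$ if $a_k=0$, and give the remaining time to mode $0$. Then $q_u=\theta_k\delta_k$ on pair $k$, and $\varphi d$ satisfies (1) and (3).

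It suffices to check (2) for sets $S=\{u:\alpha_u\le s\}$ with $s=\alpha(S)$. It then reads

$$\sum_{u\in S}(\varphi d_u-q_u)+\sum_{k=1}^M\tau_k\min(s,a_k)\le s.$$

Let pairs $1,\dots,j$ be those with $a_k>s$. They have no user in $S$, and contribute at most $(2^j-1)\epsilon s$ to the left side.

For $k>j$, let $c_k$ be the largest $d_u$ among the users of pair $k$ in $S$. Since $d\in\mathcal C$, we have $\sum_{k>j}c_k\le s$. Pair $k$ contributes at most

$$\varphi c_k+(\varphi-\theta_k)\delta_k\le(2\varphi-\theta_k)c_k\le\big(1-(2^j-1)\epsilon\big)c_k.$$

The total is at most $s$, so $\varphi d\in\mathcal D_\kappa$.

*Sharpness.* For $0<\eta<1$, let all exponents of pair $k$ equal $a_k=\eta^k/(1-\eta)$. The tuple $d_{A_k}=d_{B_k}=\eta^k$ lies in $\mathcal C$. Suppose $\varphi'd\in\mathcal D_\kappa$, and define $\epsilon'$ by $1+\epsilon'=2\varphi'(1-\eta)$.

Dividing (2) for $S=\{A_k,B_k\}$ by $a_k$ gives

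$$1+\epsilon'-2\tau_k\le1-\tau_1-\dots-\tau_k.$$

By induction, $\tau_k\ge2^{k-1}\epsilon'$. For $\kappa=0$, summing gives $(2^M-1)\epsilon'\le1$. For $\kappa=1$, condition (3) with $S=\{A_M\}$ gives $(1+\epsilon')/2+\tau_M\le1$, so $(2^M+1)\epsilon'\le1$.

In both cases $\varphi'\le\varphi/(1-\eta)$. Letting $\eta\to0$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

Recall that $\alpha_A\ge\alpha_B$. For a tuple in the stated region, conditions (1)–(3) hold with $q_A=q_B=(d_A+d_B-\alpha_A)^+$. So restricted encoders achieve it.

Now consider an adaptive code, in which $x_u(t)$ is a function of $(W_u,D_u^{t-1})$. In this appendix a superscript $t-1$ denotes the past. Put $D=(D_A,D_B)$, $V(t)=(D(t),G(t),Y(t))$ and $\nu=H(W|V)$.

Given $V^{t-1}$, the pair $(D(t),G(t))$ is independent of $W$. The chain rule and the power constraints therefore give $I(W;V)\lesssim nL\alpha_A$. Hence

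$$\nu\gtrsim n(R_A+R_B-\alpha_AL)^+.\tag{12}$$

*Rounded inputs determine the messages.* Let $\xi_u=\lfloor x_u\rfloor$. Given $W_{\bar u}$, $V^{t-1}$, $\xi_u(t)$ and $G(t)$, the unknown part of $Y(t)$ is $G_u(t)(x_u(t)-\xi_u(t))+Z(t)$, which has bounded second moment. Fano's inequality and the chain rule give

$$nR_u\lesssim I(W_u;\xi_u,V|W_{\bar u})\lesssim\sum_tH\big(\xi_u(t)\,\big|\,\xi_u^{t-1},D_u^{t-1}\big).$$

The last sum is at most $H(\xi_u)\lesssim nL\alpha_u$, so $d_u\le\alpha_u$. It is also at most $I(W_u;\xi_u,D_u)$, because $\xi_u(t)$ is a function of $(W_u,D_u^{t-1})$. Thus $H(W_u|\xi_u,D_u)\lesssim0$. Since user $u$ decodes from $(W_u,D_u)$, it follows that

$$H(W|\xi_u,D_u)\lesssim0.\tag{13}$$

*A second sample.* Draw $W'$ from the posterior law of $W$ given $V$, conditionally independently of $W$. Let $x'_u(t)$ be the encoder output for $(W'_u,D_u^{t-1})$. Define $\Delta$ and $p$ as in the proof of Lemma 4(b). Since $(W',V)$ has the law of $(W,V)$, Lemma 7 again applies to $\Delta(t)$.

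The vector $\Delta(t)$ is a function of $(W,W',V^{t-1})$, and $G(t)$ is independent of $(W,V^{t-1},D(t))$. Therefore

$$I(W';G(t)\,|\,W,V^{t-1},D(t))\ge I(\Delta(t);G(t))\ge2\,\mathbb Ep(t)-O(1).$$

Put $\Xi=\sum_tI(W';D(t)|W,V^{t-1})$, which is finite. By the chain rule,

$$H(W'|W)=\nu+I(W';V|W)\gtrsim\nu+\|p\|+\Xi.$$

On the other hand, $(W,D_u)$ determines $\xi_u$, and $H(\lfloor x'_u\rfloor-\xi_u)\lesssim\|p\|$ by Lemma 1. Applying (13) to the second sample gives $H(W'|W,D_u)\lesssim\|p\|$. Consequently

$$I(W,W';D_u)=I(W;D_u)+I(W';D_u|W)\gtrsim nR_{\bar u}+\nu+\Xi.$$

*The downlink.* Finally,

$$I(W,W';D_u)\le\sum_tI(W,W',V^{t-1};D_u(t))\le\sum_tI(x_R(t);D_u(t))+\Xi\lesssim nL\beta_u+\Xi.$$

Cancelling $\Xi$ and using (12) gives $d_{\bar u}+(d_A+d_B-\alpha_A)^+\le\beta_u$. ∎
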